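# How Much Is Revisiting a Prompt Worth? A Rollout Scaling Law for GRPO with Linear Softmax Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-round rollout schedulers are designed on the premise that revisiting the right prompts improves the final policy. We determine how large this gain can be, up to logarithmic factors, in a model where training changes the success rates and performance is measured on new prompts. The learner makes on-policy GRPO gradient steps of bounded size. The policy class includes autoregressive linear softmax models. We assume realizability, base-model coverage, and a two-sided margin condition with exponent $\beta\in(0,2]$.

Suppose that no prompt is trained more than $\kappa$ times its equal share of the budget. For a learning-rate bound $\eta$ at most the inverse squared score diameter, the optimal budget for held-out sampling error $\varepsilon$ is
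$$\widetilde\Theta\Big(\eta^{-1}\varepsilon^{-2/\beta}\big(1+\tfrac1{\kappa\varepsilon}\big)\Big).$$
The lower bound holds on every such instance, even for schedulers that know the instance. A scheduler that observes only rewards attains it. When $\beta=1$, the best error with budget $B$ is therefore of order $B^{-1/3}$ under near-equal exposure and $B^{-1/2}$ under selective revisiting. For one-token responses with spherical features in dimension $d$, we also show that the faster rate requires interleaving the revisits of about $d$ prompts, whatever the exposure counts.

**Keywords:** Reinforcement Learning, LLM Post-training, Rollout Allocation, Scaling Laws

## 1 Introduction

Group-relative methods such as GRPO (Shao et al., 2024) learn from a group of responses only when it contains both a success and a failure. Such groups become rare as the policy improves. Many methods respond by redistributing rollouts within the current batch (Li et al., 2025; Nguyen et al., 2026; Kim et al., 2026).

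Zong et al. (2026) go further. Their scheduler, CERO, shares one budget across the training horizon and decides which prompts to revisit and how fast to spend. Its guarantees concern a concave surrogate utility of cumulative exposure, with the path of prompt rates held fixed. They leave the motivating question open:

<p align="center"><i>How much better can the final policy be when rollouts are scheduled across rounds, and which decisions produce the gain?</i></p>

This question cannot be answered along a fixed path of rates. An update on one prompt changes the success rates of the others. A prompt whose success rate falls too far stops producing gradients, and a prompt trained too often may be overfitted. A satisfactory answer must control these effects and must compare against every other schedule, each with its own training trajectory.

We give such an answer for bounded-step GRPO on realizable linear softmax policies, under the coverage and margin conditions of Section 2.2. We state it here for a spherical teacher model with dimension $d$, fixed response length, and a learning-rate bound of order $1/d$. The *reuse factor* $\kappa$ limits how often a prompt is trained, relative to its equal share of the budget.

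- **A limit on every scheduler.** Held-out error $\varepsilon$ requires $\widetilde\Omega(d/\varepsilon^2+d/(\kappa\varepsilon^3))$ groups. No pacing rule or within-batch allocation improves on the exponent $1/3$ while exposures remain near equal (Theorem 1).

- **A matching scheduler.** A replay rule that observes only rewards attains this bound for every $\kappa$. The required budget falls in proportion to $1/\kappa$ until $\kappa$ reaches $1/\varepsilon$, where the exponent is $1/2$ (Theorem 2).

- **A threshold for timing.** With one-token responses, a scheduler that interleaves at most about $d/\log^3B$ prompts cannot beat the exponent $1/3$, for any $\kappa$. Our scheduler interleaves $\widetilde O(d)$ prompts. Cumulative exposure alone therefore does not determine even the exponent of the error (Theorem 3).

**Relation to prior work.** The exponents $1/3$ and $1/2$ have supervised precedents in the perceptron (Baum, 1990; Dasgupta et al., 2009), and the first also appears in softmax training (Liu et al., 2026; Kühn et al., 2026). To our knowledge, the tight reuse tradeoff, its attainment from on-policy rewards, and the interleaving threshold are new. Appendix A gives a fuller comparison and credits the techniques we borrow.

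## 2 Finite-Horizon Scheduling with a Learning Policy

### 2.1 Problem Formulation

Prompts $x$ are drawn from a population. Each has a finite set of responses, some correct and some incorrect. The policy $\pi_\theta(y\mid x)$ is positive and smooth in $\theta\in\mathbb R^d$, with $d\ge2$, and $\theta=0$ is the base model. Let $p_x(\theta)$ be the probability of a correct response. Define
$$z_x(\theta):=\log\frac{p_x(\theta)}{1-p_x(\theta)},\qquad \mathrm{Err}(\theta):=\mathbb E_x[1-p_x(\theta)].$$
Thus $1-\mathrm{Err}$ is the expected avg@$k$ score on new prompts.

A scheduler has $K$ rounds and a budget of $B$ groups, each with $G\ge2$ responses. It fixes a pool size $M\le B$ and receives independent prompts $x_1,\dots,x_M$. In round $k=0,\dots,K-1$, it generates any number of groups from $\pi_{\theta_k}$, choosing their prompts adaptively.

A group $g$ with $S_g$ successes is *mixed* if $0<S_g<G$. Its *contrast* $v_g$ is the average of $\nabla\log\pi_{\theta_k}$ over its correct responses minus the average over its incorrect responses. The sequence-level GRPO gradient of the group is $\sigma(S_g)v_g$, where $\sigma(S)=\sqrt{S(G-S)}/G\in[1/G,1]$. Starting from $\theta_0=0$, the learner updates
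$$\theta_{k+1}=\theta_k+\sum_{g\text{ mixed}}\alpha_gv_g,\qquad \alpha_g=\lambda_g\sigma(S_g),\qquad \lambda_g\ge0,\qquad \sum_g\lambda_g\le\eta. \tag{1}$$
The scheduler chooses the $\lambda_g$. This allows batch averaging, reweighting, discarding groups, idle rounds, and any learning-rate schedule bounded by $\eta$.

A scheduler may be randomized. It may know the population, the policy, the whole pool, and everything from earlier rounds. The only restriction is that it sees the current round's responses through their rewards alone. It is *reward-only* if rewards are all that it ever observes.

**Reuse and working set.** A prompt is *trained* in a round if one of its groups has $\alpha_g>0$. A scheduler has **reuse factor** $\kappa$ if each prompt is trained in at most $\kappa B/M$ rounds. A prompt is *open* from the first round in which it is trained through the last. A scheduler has **working set** $m$ if at most $m$ prompts are open in any round.

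A cap of $\kappa$ on the normalized exposure $z_{i,K}/R$ of Zong et al. (2026) implies reuse factor $\kappa$. The normalized exposures they report for CERO are at most $1.40$. A method that cycles through the pool, spends at least one group on each loaded prompt, and trains only on the loaded batch has reuse factor $2$, regardless of how it allocates within the batch.

### 2.2 Policy and prompt assumptions

Fix constants $C_0\ge1$, $D\ge d$ and $\beta\in(0,2]$, a unit vector $u$, and a margin function $\mu(x)\ge0$.

**Assumption 1 (Coverage and realizability).** For all $x,\theta,y,y'$, we have $\|\nabla\log\pi_\theta(y\mid x)-\nabla\log\pi_\theta(y'\mid x)\|^2\le D$ and
$$z_x(0)\ge-C_0,\qquad \langle\theta,\nabla z_x(\theta)\rangle\le z_x(\theta)+C_0,\qquad \langle u,\nabla z_x(\theta)\rangle\ge\mu(x). \tag{2}$$

For a unit vector $e$, let $T_x(e):=\sup_\theta|\langle e,\nabla z_x(\theta)\rangle|$.

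**Assumption 2 (Two-sided margin condition).**

(a) For every unit vector $e$, $s>0$ and $t\ge0$,
$$\mathbb P\big(\mu(x)\le s,\ T_x(e)\ge t\big)\le C_0s^\beta \exp(-t/C_0).$$

(b) For every unit vector $e\perp u$ and $s\in(0,1]$, with probability at least $s^\beta/C_0$ the prompt satisfies
$$z_x(au+be)\le C_0+as-b/C_0\qquad\text{for all }a,b\ge0. \tag{3}$$

Part (a) limits the mass of prompts with small margin. Part (b) says that this mass is present, and that each deviation from $u$ harms a constant fraction of it. No symmetry is assumed. Both parts survive, with a larger $C_0$, if the population is reweighted by a factor bounded above and below.

Our running example is the **spherical teacher model**, with $d\ge3$. A response has $H$ tokens in $\{\pm1\}$. A prompt attaches to each prefix an independent feature $\xi$, uniform on the sphere of radius $\sqrt d$. At that prefix, the policy emits token $y$ with probability $1/(1+e^{-y\langle\theta,\xi\rangle})$. The correct response emits $\operatorname{sign}\langle u,\xi\rangle$ at every step.

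**Proposition 1 (Examples).**

(a) Consider a length-$H$ autoregressive policy
$$\pi_\theta(y_h\mid x,y_{<h})\propto\pi_0(y_h\mid x,y_{<h})\exp\langle\theta,\phi(x,y_{\le h})\rangle$$
with bounded features. Suppose each prompt has one correct response, of base probability at least $e^{-C_0}$, and $\langle u,\phi\rangle$ ranks the correct token first after every correct prefix. Then Assumption 1 holds, with $\mu(x)$ the smallest token margin.

(b) The spherical teacher model satisfies both assumptions with $\beta=1$, $D=4H^2d$, and $C_0$ depending only on $H$. For $H=1$ we may take $D=d$.

Throughout, $c$ and $C$ are positive constants depending only on $(\beta,C_0,G)$.

## 3 Reward Contrast and Held-Out Error

Two facts connect scheduling to performance. The first is a standard identity; see, for example, He et al. (2026).

**Proposition 2 (Mean contrast).** Given the past and all rewards of round $k$, a mixed group on prompt $x$ has expected contrast $\nabla z_x(\theta_k)$. In particular, $\|\nabla z_x\|\le\sqrt D$ under Assumption 1.

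Reward variance therefore governs how many rollouts an update costs. The progress that the update makes along $u$ is governed by the prompt's margin.

For $\rho\ge1$, define the tube $\mathcal T_\rho:=\{\theta:\operatorname{dist}(\theta,\mathbb R_+u)\le2\rho\}$.

**Proposition 3 (Error and scale).** Under Assumptions 1 and 2,
$$\mathrm{Err}(\theta)\ge c(1+\|\theta\|)^{-\beta}\quad\text{for all }\theta,\qquad \mathrm{Err}(\theta)\le C\rho^5(1+\|\theta\|)^{-\beta}\quad\text{for }\theta\in\mathcal T_\rho .$$

These facts suggest the scaling law. Error $\varepsilon$ requires norm $r\approx\varepsilon^{-1/\beta}$. At that scale, mixed groups come from prompts of margin about $1/r$, so about $r^2/\eta$ updates are needed. Such prompts form an $\varepsilon$ fraction of the population. Each costs $1/\varepsilon$ groups to find, and reuse spreads that cost over $\kappa$ updates. The main difficulty is to keep the parameter in the tube while reusing a small sample that the policy itself selected. Propositions 1–3 are proved in Appendix B.

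## 4 Spaced Replay Algorithm

The scheduler takes a target error $\varepsilon$, a failure probability $\delta$, and an integer $\kappa\ge1$. It uses constants $f,\gamma\in(0,1)$, $J\in\mathbb N$, $C_4$ and $C_5$, which depend only on $(\beta,C_0,G)$ and are fixed in Appendix D. Set
$$L=C_5\log\frac1{\eta\varepsilon\delta},\qquad \eta'=\frac{\gamma^2\eta}{1152L},\qquad m=\Big\lceil\frac{2(d+1)L}{f}\Big\rceil,\qquad K=\Big\lceil\frac{C_4\varepsilon^{-2/\beta}}{\eta'}\Big\rceil. \tag{4}$$

**Admission.** Each phase screens fresh prompts and keeps $m$ that produce a mixed group. The buffer is large enough to contain prompts that oppose every deviation from $u$.

**Failure test.** A mixed group is used only if $J$ further groups on the same prompt fail entirely. This favors prompts that the current policy has harmed, and it creates a restoring force toward $\mathbb R_+u$.

**Refresh and pacing.** A phase ends before too many prompts use up their $\kappa$ visits, and before the scale of the parameter can double. Screening becomes more expensive as the error falls, so later phases spend more on admission.

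> **Algorithm 1: Spaced Replay**
>
> Set $k=0$. While $k<K$, run the following phase.
>
> 1. Generate one group on each successive unused prompt until $m$ prompts have produced a mixed group. These prompts form the buffer. The screening groups belong to round $k$ and receive weight zero.
> 2. Set $n=\min\big\{\kappa\lfloor fm\rfloor,\ \lfloor\max\{1/(4\eta'),\gamma^2k/64\}\rfloor,\ K-k\big\}$.
> 3. In each of the $n$ rounds starting at round $k$:
>    - Draw a prompt uniformly from the buffer and generate $J+1$ groups on it.
>    - If the first group is mixed and the others contain no correct response, give the first group weight $\lambda=\eta'$. All other weights are zero.
>    - Remove the prompt from the buffer if it has now been drawn $\kappa$ times.
> 4. Discard the buffer and set $k\leftarrow k+n$.

Only prompts are replayed. Every response is generated by the current policy.

## 5 Performance Guarantees

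**A limit on every scheduler.** Let
$$\ell:=\log(16GB),\qquad \Lambda:=2\ell+2C_0+\eta D.$$

**Theorem 1 (Lower bound).** Suppose Assumptions 1 and 2 hold, and let $\eta>0$. Every scheduler with reuse factor $\kappa$ satisfies, with probability at least $7/8$,
$$\mathrm{Err}(\theta_K)\ge c\min\Big\{1,\ \big(\Lambda\eta\min\{K,B\}\big)^{-\beta/2}+\big(\Lambda^{1+\beta}\eta\kappa B\big)^{-\beta/(\beta+2)}\Big\}.$$

The proof, in Appendix C, uses the weights only through $\alpha_g\ge0$ and $\sum_g\alpha_g\le\eta$. It therefore also covers other advantage normalizations obeying these bounds, and variable group sizes obtained by merging groups on the same prompt.

**Attaining the limit from rewards.**

**Theorem 2 (Upper bound).** Suppose Assumptions 1 and 2 hold. Let $\eta\le1/D$, let $\varepsilon,\delta\in(0,1/2)$, and let $\kappa\ge1$ be an integer. With probability at least $1-\delta$, Algorithm 1 reaches $\mathrm{Err}(\theta_K)\le\varepsilon$ using at most
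$$B=CL^2\eta^{-1}\varepsilon^{-2/\beta}\Big(1+\frac1{\kappa\varepsilon}\Big)$$
groups. When run with $M=B$ and stopped if this budget is exhausted, it is a reward-only scheduler with reuse factor $\kappa$, working set at most $CdL$, and $K\le CL\eta^{-1}\varepsilon^{-2/\beta}$ rounds.

The guarantee is for the last iterate and is proved in Appendix D. Solving Theorem 1 for $B$ and $K$ shows that the two theorems match.

**Corollary 1 (Scaling law).** Under the conditions of Theorem 2, let $\varepsilon\le c$. The smallest budget with which a scheduler of reuse factor $\kappa$ reaches error $\varepsilon$ with probability at least $2/3$ is
$$\widetilde\Theta\Big(\eta^{-1}\varepsilon^{-2/\beta}\Big(1+\frac1{\kappa\varepsilon}\Big)\Big),$$
where $\widetilde\Theta$ hides powers of $\log(1/(\eta\varepsilon))$. The smallest number of rounds is $\widetilde\Theta(\eta^{-1}\varepsilon^{-2/\beta})$. Algorithm 1 attains both at once. In the spherical teacher model with fixed $H$ and $\eta=1/D$, the optimal budget is
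$$\widetilde\Theta\Big(\frac d{\varepsilon^2}+\frac d{\kappa\varepsilon^3}\Big).$$

The optimal error exponent in $B$ is thus $\beta/(\beta+2)$ for bounded reuse and $\beta/2$ for unrestricted reuse. Full knowledge of the instance improves on reward feedback by at most logarithmic factors.

**When the revisits occur.** The reuse factor counts visits and ignores their order. The next result shows that order is a separate resource.

**Theorem 3 (Interleaving is necessary).** Consider the spherical teacher model with $H=1$ and $\eta\le1/d$. Suppose a scheduler has working set $m$, where $1\le m\le cd/\log^3(2B)$. Whatever its reuse factor, with probability at least $3/4$,
$$\mathrm{Err}(\theta_K)\ge c\min\Big\{1,\ \frac{(d/B)^{1/3}}{\log(2B)}\Big\}.$$

For $\eta=1/d$ and budgets polynomial in $d$, Theorems 2 and 3 locate a threshold at working set $\widetilde\Theta(d)$. Below it, the error is $\widetilde\Omega((d/B)^{1/3})$. Above it, error $\widetilde O((d/B)^{1/2})$ is attainable.

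For example, record how many groups each prompt receives in a run of Algorithm 1 with $\kappa\ge1/\varepsilon$. Then restart from the base model and deliver the same numbers one prompt after another. The two runs have identical exposures. The first has exponent $1/2$, while the second has exponent at most $1/3$.

The reason is that a small set of prompts is nearly orthogonal, so training saturates all of them. In a larger set, the prompts interfere and keep restoring each other's reward variance. Appendix E contains the proof.

## 6 Conclusion

For bounded-step GRPO under Assumptions 1 and 2, cross-round scheduling changes the scaling exponent of held-out error, and we have determined the best possible tradeoff up to logarithms. The gain requires concentrating exposure on a vanishing fraction of the pool. In the one-token spherical model, it also requires interleaving about as many prompts as there are parameters.

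The results concern a single sampled policy trained by update (1). They do not cover feature learning, Adam, unbounded learning rates, or changes to decoding after training. The constants in Algorithm 1 are large and unoptimized, and we make no empirical claims.

## Appendix A Related Work

**Rollout allocation and replay.** The finite-horizon formulation and the equal-share normalization come from Zong et al. (2026). Replaying informative prompts is an existing practical idea (Fatemi, 2026; Baroian and Berger, 2026), as is screening with pilot rollouts (Kim et al., 2026). Our failure test has the effect of a pass@$k$ weighting (Walder and Karkhanis, 2025). He et al. (2026) show that mixed-group updates can permanently lose solvable prompts, and that requiring more failures per update can prevent this. They study survival on a fixed pool, whereas we bound the budget needed for population error.

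**Theory of post-training.** Mousavi-Hosseini and Erdogdu (2026) obtain near-minimax rates for linear autoregressive policies under a hard margin. They draw a fresh prompt at each iteration, and their sharp rates use off-policy sampling. Rajaraman et al. (2026) use boosting to reduce the dependence on base-model coverage, and they output an ensemble. We fix one on-policy learner, allow margins to approach zero, and optimize over schedules.

**Scaling exponents and repetition.** Liu et al. (2026) and Kühn et al. (2026) derive one-third laws for supervised softmax training, using an aligned-student ansatz and a thermodynamic limit, respectively. The picture in Section 3, where only prompts near the boundary stay active, is the counterpart of theirs.

Baum (1990) proved an $\varepsilon^{-3}$ time bound for the perceptron on the sphere. Dasgupta et al. (2009) proved that the standard perceptron needs $\Omega(\varepsilon^{-2})$ labels under any active-learning rule. The two opening inequalities of Appendix C adapt the argument of Novikoff (1962).

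Arnaboldi et al. (2024) show that repetition can improve the dimension dependence of SGD, through a different mechanism. Chai and Xiong (2026) find experimentally that consecutive repetition is worse than spaced repetition at fixed counts in pretraining. Theorem 3 proves a separation of that kind for GRPO.

## Appendix B Proofs of the Propositions

We write $\theta=au+be$, with $b\ge0$ and $e\perp u$ a unit vector, and set $a^+=\max\{a,0\}$.

**Proof of Proposition 1.** (a) Bounded features give bounded scores. Let $\Delta_{h,y}$ be the feature of the correct $h$-th token minus that of a wrong token $y$, both after the correct prefix. There are positive numbers $\omega_{h,y}$ such that
$$e^{-z_x(\theta)}=\frac1{p_x(\theta)}-1=\prod_{h=1}^H\Big(1+\sum_y\omega_{h,y}e^{-\langle\theta,\Delta_{h,y}\rangle}\Big)-1 .$$
This is a positive combination of terms $e^{-\langle\theta,\Delta\rangle}$, where each $\Delta$ is a nonempty sum of vectors $\Delta_{h,y}$. Hence $z_x$ is concave, and $\nabla z_x$ is a convex combination of these sums. The second fact gives $\langle u,\nabla z_x\rangle\ge\mu(x)$. Concavity gives $\langle\theta,\nabla z_x(\theta)\rangle\le z_x(\theta)-z_x(0)$, and $z_x(0)\ge\log p_x(0)\ge-C_0$.

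(b) Part (a) applies. Each token's score has norm at most $\sqrt d$, which gives $D=4H^2d$. For $H=1$, the two scores differ by $\pm\xi$.

Along the correct response, the vectors $\Delta_h$ are independent and uniform on the hemisphere $\langle u,\Delta\rangle\ge0$. Moreover,
$$\mu(x)=\min_h\langle u,\Delta_h\rangle,\qquad T_x(e)\le\sum_h|\langle e,\Delta_h\rangle|,\qquad z_x(\theta)\le\langle\theta,\Delta_1\rangle .$$
The density of $\langle u,\Delta_h\rangle$ is proportional to $(1-t^2/d)^{(d-3)/2}$ on $[0,\sqrt d]$. Uniformly in $d\ge3$, it is at most $Ce^{-ct^2}$, and it is at least $c$ on $[0,1]$. Given $\langle u,\Delta_h\rangle=t$, the rest of $\Delta_h$ is uniform on a sphere of radius $\sqrt{d-t^2}$ in $u^\perp$. Its unit projections are therefore sub-Gaussian with an absolute constant. It follows that
$$\mathbb E\exp|\langle e,\Delta_h\rangle|\le C,\qquad \mathbb E\big[\mathbf 1\{\langle u,\Delta_h\rangle\le s\}\exp|\langle e,\Delta_h\rangle|\big]\le Cs .$$
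A union bound over $h$ and Markov's inequality give Assumption 2(a).

For $t\le1$, these projections are symmetric with variance at least $1$. By the Paley–Zygmund inequality, for $e\perp u$ and $s\le1$, the event $\{\langle u,\Delta_1\rangle\le s,\ \langle e,\Delta_1\rangle\le-1/2\}$ has probability at least $cs$. On this event, $z_x(au+be)\le as-b/2$. This gives Assumption 2(b). ∎

**Proof of Proposition 2.** The scheduler's choices depend on current responses only through rewards. Given the rewards, each response therefore follows the policy conditioned on its own reward. The mean score is $\nabla p_x/p_x$ for a correct response and $-\nabla p_x/(1-p_x)$ for an incorrect one. Their difference is $\nabla z_x$. Finally, $\|v_g\|\le\sqrt D$, because $v_g$ is an average of score differences. ∎

**Proof of Proposition 3.** By (2), $z_x$ is nondecreasing along $u$. Take $s=1/(1+\|\theta\|)$. A prompt satisfying (3) has $z_x(\theta)\le z_x(a^+u+be)\le C_0+1$. Such prompts have probability at least $s^\beta/C_0$, which proves the lower bound.

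Now let $\theta\in\mathcal T_\rho$. If $a\le1$, then $1+\|\theta\|\le4\rho$ and the upper bound is trivial. If $a>1$, then
$$z_x(\theta)\ge-C_0+a\mu(x)-2\rho T_x(e).$$
On the event $j\le a\mu(x)<j+1$, either $T_x(e)\ge j/(4\rho)$ or $1-p_x\le\exp(C_0-j/2)$. Assumption 2(a) gives
$$\mathrm{Err}(\theta)\le C_0a^{-\beta}\sum_{j\ge0}(j+1)^\beta\Big[\exp\Big(-\frac{j}{4\rho C_0}\Big)+\exp\Big(C_0-\frac j2\Big)\Big]\le C\rho^3a^{-\beta}.$$
The claim follows from $1+\|\theta\|\le4\rho a$. ∎

## Appendix C Proof of the Lower Bound

A group on a prompt with $|z_x|>\ell$ is mixed with probability at most $Ge^{-\ell}$. Hence, with probability at least $15/16$,
$$\text{every mixed group in the run has }|z_x(\theta_k)|\le\ell. \tag{5}$$
Modify the scheduler to stop, without updating, in the first round that violates (5). The modified scheduler is admissible and agrees with the original with probability at least $15/16$. We analyze the modified one.

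Let $W_i$ be the sum of $\alpha_g$ over all groups on $x_i$. Put $W=\sum_iW_i$ and $R^2=\mathbb E\|\theta_K\|^2$. Then
$$W\le\eta\min\{K,B\},\qquad W_i\le\eta\kappa B/M. \tag{6}$$
In each round, $\|\sum_g\alpha_gv_g\|^2\le\eta D\sum_g\alpha_g$. Expanding (1), and using Proposition 2 with (2) and (5), gives
$$R^2\le\Lambda\,\mathbb EW,\qquad \mathbb E\sum_iW_i\mu(x_i)\le\mathbb E\langle u,\theta_K\rangle\le R. \tag{7}$$
The first inequality and (6) give $R^2\le\Lambda\eta\min\{K,B\}$.

Suppose $R>0$, and split the pool at margin $s=2\Lambda/R$. By (7), prompts with margin above $s$ carry expected weight at most $R/s$. By Assumption 2(a), the expected number of other prompts is at most $C_0Ms^\beta$. Combining this with (6) and (7),
$$R^2\le\Lambda\Big(\frac Rs+C_0\eta\kappa Bs^\beta\Big)=\frac{R^2}2+C_0\Lambda\eta\kappa B\Big(\frac{2\Lambda}R\Big)^\beta .$$
Therefore $R^{2+\beta}\le C_0(2\Lambda)^{1+\beta}\eta\kappa B$, which also holds if $R=0$.

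By Markov's inequality, $\|\theta_K\|\le4R$ with probability at least $15/16$. The same bound holds for the original scheduler with probability at least $7/8$. Proposition 3 then gives $\mathrm{Err}(\theta_K)\ge c(1+4R)^{-\beta}$, and the two bounds on $R$ prove Theorem 1. ∎

## Appendix D Proof of the Upper Bound

We run the algorithm on an infinite sequence of independent prompts and then bound the number of groups used. Each prompt used costs at least one group, so a pool of size $B$ suffices.

The constants $C_1,C_2,C_3$ below do not depend on $\rho$. We choose $\rho\ge4$ after them, and then $\gamma$, $C_4$ and $C_5$, in that order.

### D.1 The buffer opposes every deviation

Let $\mathcal N$ be a $1/(2\rho\sqrt D)$-net of the unit sphere of $u^\perp$, of size at most $(1+4\rho\sqrt D)^d$. Since $D\le1/\eta$, this size is at most $\exp(dL)$ for large $C_5$.

Consider a phase starting at $\theta^\circ=a^\circ u+b^\circ e^\circ\in\mathcal T_\rho$, and let $A=1+\|\theta^\circ\|$. For $e\in\mathcal N$, call $x$ an *$e$-witness* if it satisfies (3) with $s=1/A$ and
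$$\mu(x)\ge\frac1{C_1A},\qquad T_x(u),\ T_x(e^\circ),\ T_x(e)\le C_1 .$$
Since $z_x(au)\ge-C_0+a\mu(x)$ for all $a\ge0$, condition (3) forces $\mu(x)\le1/A$. By Assumption 2, for large $C_1$,
$$\mathbb P(e\text{-witness})\ge A^{-\beta}\Big(\frac1{C_0}-C_0C_1^{-\beta}-3C_0\exp(-C_1/C_0)\Big)\ge\frac{A^{-\beta}}{2C_0}. \tag{8}$$

Let $x$ be an $e$-witness, and let $\theta=au+be'\in\mathcal T_\rho$ with $\|\theta\|\le2A$. Suppose either $e'=e^\circ$ or $\|e'-e\|\le1/(2\rho\sqrt D)$. We have $z_x(a^+u)\in[-C_0,C_0+2]$. Moving to $au$ changes $z_x$ by at most $2\rho C_1$. Adding $be'$ changes it by at most $2\rho C_1+1$. Hence
$$|z_x(\theta)|\le C_2\rho,\qquad p_x(1-p_x)\ge\tfrac14\exp(-C_2\rho). \tag{9}$$
When $\|e'-e\|\le1/(2\rho\sqrt D)$, condition (3) also gives
$$z_x(\theta)\le z_x(a^+u+be)+1\le C_0+3-b/C_0. \tag{10}$$

**Lemma 1 (Screening).** Let $f=\exp(-C_3\rho)$, with $C_3$ large enough. Suppose a phase starts in $\mathcal T_\rho$. With conditional probability at least $1-2\exp(-L)$, its buffer contains at least $2fm$ $e$-witnesses for every $e\in\mathcal N$, and screening uses at most $C\exp(C_2\rho)\,mA^\beta$ groups.

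*Proof.* A group is mixed with probability between $2p(1-p)$ and $G(1-p)$. By (8) and (9), a fresh prompt is an admitted $e$-witness with probability at least
$$q:=A^{-\beta}\exp(-C_2\rho)/(4C_0).$$
By Proposition 3, it is admitted with probability at most $C\rho^5A^{-\beta}$. The policy is frozen during screening, so the admitted prompts are independent. For large $C_3$, each is an $e$-witness with probability at least $4f$.

A Chernoff bound shows that fewer than $2fm$ are $e$-witnesses with probability at most $\exp(-fm/2)\le\exp(-(d+1)L)$. Take a union bound over $\mathcal N$. A second Chernoff bound shows that $\lceil2m/q\rceil$ groups fail to fill the buffer with probability at most $\exp(-m/4)\le\exp(-L)$. ∎

### D.2 Drift in one round

Write $\theta_{t+1}=\theta_t+\eta'g_t$, so that $\|g_t\|\le\sqrt D$. Let $\bar g_t$ be the mean of $g_t$ given the past and the current buffer. Write $\theta_t=a_tu+b_te_t$ and $w_t=\theta_t-a_t^+u$. Then $\|w_t\|=\operatorname{dist}(\theta_t,\mathbb R_+u)$.

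Call round $t$ *regular* if its phase started in $\mathcal T_\rho$, $\theta_t\in\mathcal T_\rho$, $\|\theta_t\|\le2A$, and the buffer still holds at least $fm$ $e$-witnesses for every $e\in\mathcal N$.

**Lemma 2 (Drift).** For large enough $\rho$ and $J=\lceil\rho^2\rceil$, there is a constant $\gamma\in(0,1)$ such that:

1. $\langle\theta_t,\bar g_t\rangle\le1/2$ in every round;
2. $\langle w_t,\bar g_t\rangle\le-\gamma$ in every regular round with $b_t\ge\rho$;
3. $\langle u,\bar g_t\rangle\ge\gamma/A$ in every regular round.

*Proof.* By Proposition 2, $\bar g_t$ is the buffer average of $\psi_x\nabla z_x(\theta_t)$, where
$$\tfrac2G\,p_x(1-p_x)^{GJ+1}\le\psi_x\le G(1-p_x)^{GJ+1}. \tag{11}$$
Let $Y_x=z_x(\theta_t)+C_0$. By (2), both $\langle\theta_t,\nabla z_x\rangle$ and $\langle w_t,\nabla z_x\rangle$ are at most $Y_x$.

If $Y_x>0$, then $p_x\ge p_*:=1/(1+\exp C_0)$ and $(1-p_x)Y_x\le Y_x\exp(C_0-Y_x)\le\exp C_0$. So every prompt satisfies
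$$\psi_xY_x\le\zeta:=G\exp(C_0-p_*\rho^2).$$
Part 1 follows for large $\rho$.

In a regular round, choose $e\in\mathcal N$ nearest to $e_t$. At least a fraction $f$ of the buffer consists of $e$-witnesses. Suppose $b_t\ge\rho$. For large $\rho$, (10) gives $Y_x\le-1$ and $GJp_x\le1/2$ for each witness. Then $(1-p_x)^{GJ}\ge1/2$, and (9) and (11) give $\psi_x\ge\exp(-C_2\rho)/(4G)$. Thus
$$\langle w_t,\bar g_t\rangle\le G\exp(C_0-p_*\rho^2)-\frac{\exp(-(C_2+C_3)\rho)}{4G}.$$
The right side is negative for large $\rho$. Fix such a $\rho$. This proves part 2.

For part 3, every term $\psi_x\langle u,\nabla z_x\rangle$ is nonnegative. For each $e$-witness, (9) and (11) bound $\psi_x$ below by a positive constant, and $\mu(x)\ge1/(C_1A)$. Take $\gamma$ small enough for both parts. ∎

### D.3 Control of the whole run

For $0\le j\le k\le K$, put $r_{jk}=\sqrt{\eta'(k-j)}$ and $r_k=r_{0k}$. Let $\tau=\gamma/12$. By (4) and $\eta D\le1$, we have $\sqrt{8\eta'DL}\le\tau$ and $\eta'D\le\gamma$. Each step has length at most $1$.

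Let $j<k$, and let $h_t$ be predictable vectors of norm at most $1$. Azuma's inequality gives, with probability at least $1-\exp(-L)$,
$$\eta'\sum_{t=j}^{k-1}\langle h_t,g_t-\bar g_t\rangle\le\eta'\sqrt{8D(k-j)L}\le\tau r_{jk}. \tag{12}$$
For each pair $j<k$, set $Q=\|\theta_j\|+2r_{jk}$ and apply (12) to
$$h_t=-u,\qquad h_t=\frac{\theta_t}Q\mathbf 1\{\|\theta_t\|\le Q\},\qquad h_t=\frac{w_t}{2\rho}\mathbf 1\{\|w_t\|\le2\rho\}.$$
Also require the conclusion of Lemma 1 in every phase that starts in $\mathcal T_\rho$. The total failure probability is at most $5K^2\exp(-L)$, which is at most $\delta$ for large $C_5$. The rest of the argument is deterministic.

**The norm grows slowly.** We claim that
$$\|\theta_k\|\le\|\theta_j\|+2r_{jk}\qquad(j\le k). \tag{13}$$
Fix $j$ and use induction on $k$. The hypothesis gives $\|\theta_t\|\le Q$ for $j\le t<k$. Lemma 2(1) and (12) then yield
$$\|\theta_k\|^2\le\|\theta_j\|^2+2r_{jk}^2+2Q\tau r_{jk}\le\|\theta_j\|^2+\|\theta_j\|r_{jk}+4r_{jk}^2\le Q^2 .$$

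**The parameter advances inside the tube.** We prove by induction that
$$\|w_k\|\le2\rho,\qquad a_k\ge\frac{\gamma r_k^2}{1+2r_k}-\tau r_k. \tag{14}$$
Both hold at $k=0$. The second inequality implies $a_k\ge-1$, and it implies $a_k\ge\gamma r_k/4$ when $r_k\ge1$. It therefore implies
$$1+\|\theta_k\|\ge\max\{1,\gamma r_k/4\}. \tag{15}$$

Assume (14) for all indices below $k$. Consider a round $t<k$, in a phase that starts at round $j$. That phase starts in $\mathcal T_\rho$, so its buffer initially has at least $2fm$ witnesses for each $e$. It makes at most $\kappa\lfloor fm\rfloor$ draws, so it removes at most $fm$ prompts. The phase length and (15) give
$$2r_{jt}\le\max\{1,\gamma r_j/4\}\le A,$$
and hence $\|\theta_t\|\le2A$ by (13). Every round before $k$ is therefore regular.

By (13), each of these phases has $A\le1+2r_k$. Summing Lemma 2(3) and using (12) proves the second inequality in (14).

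Suppose the first inequality fails at $k$. Let $j$ be the smallest index such that $\|w_t\|\ge\rho+1$ for all $j\le t\le k$. Since $w_0=0$ and steps have length at most $1$, we have $\|w_j\|\le\rho+2$ and $j<k$. For $j\le t<k$, the bound $a_t\ge-1$ gives $b_t\ge\rho$. Also,
$$\|w_{t+1}\|^2\le\|\theta_{t+1}-a_t^+u\|^2\le\|w_t\|^2+2\eta'\langle w_t,g_t\rangle+\gamma\eta'.$$
Summing, and using Lemma 2(2) and (12),
$$\|w_k\|^2\le(\rho+2)^2-\gamma r_{jk}^2+4\rho\tau r_{jk}\le(\rho+2)^2+\frac{4\rho^2\tau^2}\gamma<4\rho^2,$$
where the last step uses $\rho\ge4$. This contradiction completes the induction.

**Error and budget.** By (14), (15) and Proposition 3, $\mathrm{Err}(\theta_K)\le C\rho^5(\gamma r_K/4)^{-\beta}$. This is at most $\varepsilon$ for large $C_4$.

The replay rounds use $(J+1)K$ groups. Every phase has $A^\beta\le(1+2r_K)^\beta\le C/\varepsilon$, so its screening uses at most $Cm/\varepsilon$ groups.

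At most $K/(\kappa\lfloor fm\rfloor)$ phases have length $\kappa\lfloor fm\rfloor$. Any other phase, except the last, has length at least $\max\{1,\gamma^2k/128\}$, where $k$ is its starting round. There are at most $C\log(2K)\le CL$ such phases. The total number of groups is thus at most
$$C\Big(K+\frac K{\kappa\varepsilon}+\frac{dL^2}\varepsilon\Big).$$
Since $d\le1/\eta$ and $\beta\le2$, this is within the stated budget.

Finally, each prompt is trained at most $\kappa$ times, all within one phase. This gives the stated reuse factor and working set, and proves Theorem 2. ∎

## Appendix E Proof of the Interleaving Bound

Let $\xi_i$ be the feature of prompt $i$ and put $v_i=\operatorname{sign}(\langle u,\xi_i\rangle)\xi_i$. Then $z_{x_i}(\theta)=\langle\theta,v_i\rangle$, and every mixed group on prompt $i$ has contrast exactly $v_i$. Define $W_i$ and $W$ as in Appendix C, and take $D=d$. On the event (5), the inequalities (7) hold pathwise:
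$$\|\theta_K\|^2\le\Lambda W,\qquad\sum_iW_i\mu(x_i)\le\|\theta_K\|. \tag{16}$$

We use the restricted isometry theorem for independent columns (Vershynin, 2012, Theorem 5.65). For $M$ independent uniform vectors on the sphere of radius $\sqrt d$, it states the following. If $1\le s\le M$, $\vartheta\in(0,1)$, and $d\ge C\vartheta^{-2}s\log(eM/s)$, then with probability at least $1-2\exp(-c\vartheta^2d)$, every $s\times s$ principal submatrix of their Gram matrix is within $\vartheta d$ of $dI$ in operator norm. Changing the signs of the vectors preserves this conclusion.

Let $n=\lceil\log_2B\rceil+1$, $\vartheta=1/(15n)$ and $s=\min\{8m,M\}$. Let $E$ be the Gram matrix of the $v_i$ minus $dI$. By the hypothesis on $m$, with probability at least $15/16$,
$$\|E_{S,S'}\|\le\vartheta d\qquad\text{whenever }|S|,|S'|\le4m. \tag{17}$$

Set $\omega=40\Lambda/d$, and call prompt $i$ *heavy* if $W_i>\omega$.

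**Lemma 3 (Heavy prompts carry little weight).** On the events (5) and (17), the heavy prompts have total weight at most $W/4+m\omega$.

*Proof.* Delete the rounds with zero weight. At most $B$ rounds remain, each of weight at most $\eta\le\omega$. Cut them into consecutive blocks of weight between $m\omega$ and $2m\omega$, leaving a remainder of weight less than $m\omega$.

Fix a block, and let $w_i$ be the weight of prompt $i$ in it. At most $2m$ heavy prompts are trained only in this block. Every other heavy prompt trained in the block is open in its first or last round, which accounts for at most $2m$ more. It therefore suffices to show that the $4m$ largest entries of $w$ sum to at most $\|w\|_1/4$.

Sort the entries in decreasing order and divide them into sets $S_0,S_1,\dots$ of size $4m$, the last possibly smaller. As in Candès et al. (2006), each entry in $S_l$ is at most the average entry in $S_{l-1}$. Hence
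$$\sum_{l\ge1}\|w_{S_l}\|_2\le\frac{\|w\|_1}{\sqrt{4m}}. \tag{18}$$

For an interval $I$ of rounds, let $\alpha(I)\in\mathbb R_+^M$ list the weights assigned during $I$. For $i\in S_0$, let $I_i$ run from the first round of the block in which $i$ is trained up to, but excluding, the last such round. Let $I_i$ be empty if $w_i=0$. Put $y_i=(E\alpha(I_i))_i$.

Over $I_i$, the logit of prompt $i$ changes by $d\alpha_i(I_i)+y_i$. By (5), this change is at most $2\ell$. Since $\alpha_i(I_i)\ge w_i-\eta$,
$$dw_i\le\Lambda+|y_i|. \tag{19}$$

We bound $y$ by the Rademacher–Menshov dyadic decomposition. The block has at most $n$ dyadic levels, and each $I_i$ is a disjoint union of at most two intervals from each level. Fix a level and a set $S_l$. By (17), their contribution to $y$ has squared norm at most
$$2\sum_{I\text{ at this level}}\|E_{S_0,S_l}\,\alpha_{S_l}(I)\|_2^2\le2\vartheta^2d^2\sum_I\|\alpha_{S_l}(I)\|_2^2\le2\vartheta^2d^2\|w_{S_l}\|_2^2 .$$
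The last step holds because the vectors $\alpha_{S_l}(I)$ are nonnegative and sum to $w_{S_l}$. Sum the norms over levels and over $l$. Using $\sqrt2n\vartheta\le1/10$ and (18),
$$\|y\|_2\le\frac d{10}\Big(\|w_{S_0}\|_2+\frac{\|w\|_1}{\sqrt{4m}}\Big).$$
Together with (19), this gives
$$\|w_{S_0}\|_1\le\sqrt{4m}\,\|w_{S_0}\|_2\le\frac{10}9\Big(\frac{4m\Lambda}d+\frac{\|w\|_1}{10}\Big)\le\frac29\|w\|_1,$$
because $4m\Lambda/d=m\omega/10\le\|w\|_1/10$. Summing over blocks and adding the remainder proves the lemma. ∎

**Proof of Theorem 3.** Fix $r=C_6(1+\Lambda(B/d)^{1/3})$, with $C_6$ a large constant. Let $N$ be the number of pool prompts with margin at most $2\Lambda/r$. By Assumption 2(a), Markov's inequality and $M\le B$, we have $N\le32C_0\Lambda B/r$ with probability at least $15/16$. This event, (5) and (17) hold together with probability greater than $3/4$.

On their intersection, suppose that $\|\theta_K\|\ge r$. By (16), prompts with margin above $2\Lambda/r$ carry weight at most
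$$\frac{r\|\theta_K\|}{2\Lambda}\le\frac{\|\theta_K\|^2}{2\Lambda}\le\frac W2 .$$
Among the other $N$ prompts, those that are not heavy carry weight at most $\omega N$. Lemma 3 now gives $W\le4\omega(m+N)$. Hence
$$r^2\le\Lambda W\le C\Big(\frac{\Lambda^2m}d+\frac{\Lambda^3B}{dr}\Big).$$
Since $\Lambda\le C\log(2B)$, the hypothesis on $m$ gives $\Lambda^2m/d\le C$. The display is therefore false for large $C_6$. Thus $\|\theta_K\|<r$, and Proposition 3 with $\beta=1$ completes the proof. ∎
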